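# Learning Hierarchical Control With Optimality Guarantees For Capacity-Constrained Fleets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a fleet of $M$ identical, capacity-constrained agents that repeatedly serve a set of tasks. The hierarchical controller of Vallon, Pinto, Stellato and Borrelli guarantees feasibility and a non-decreasing task count. We give a controller that keeps both properties, solves only short-horizon motion problems, and also has an optimality guarantee. We assume compact constraints, a known smooth motion model, and Lipschitz capacity consumption that is measured without noise. Our benchmarks keep a margin $\varepsilon$ from the constraints and have controllable linearizations.

When consumption is known, the controller attains the global optimum over such plans. When it is unknown and tasks may be declined, the controller matches every feasible, non-decreasing controller with margin $\varepsilon$ after $O(\varepsilon^{-d})$ updates, where $d$ is the state-input dimension. Without being told $\varepsilon$, it attains the fraction $1-1/M$ of this benchmark for every $\varepsilon$. The fraction and the exponent are both optimal, even among randomized controllers. The total computation is exponential in the number of tasks and in $d$, but can be spread over iterations.

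## I. Introduction

This paper asks how many tasks a fleet can learn to complete if it may never exhaust a capacity and may never do worse than in the previous iteration.

Vallon et al. [1] combine a routing layer with a motion layer, each based on Learning Model Predictive Control (LMPC) [2]. Their main results, Theorems 2 and 3, state that the closed loop remains feasible and that its task count does not decrease. They assume an exact model, and leave convergence and model uncertainty to future work. Their controller can stall arbitrarily far from the optimum (Remark 3). The companion paper [3] treats uncertain consumption in simulation. For constrained linear-quadratic regulation, LMPC fixed points are optimal under a constraint qualification [4].

Other works address safe exploration. They sample uncertain points that a pessimistic model certifies as safe, and obtain near-optimality over a safely reachable set. This was done for static problems in [5], for finite decision processes in [6], and for nonlinear systems in [7]–[9]. We use the same sampling principle. These methods allow performance to drop during exploration. Conservative bandits [10] protect a cumulative reward relative to a fixed baseline.

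Under the requirement of [1], each gain raises the baseline permanently. A fleet that puts all of its agents to work may therefore never be able to explore again. We determine the exact worst-case cost of this effect. Under the assumptions and margin conditions of Sec. III, we show how to

1. reach the global optimum when the model is exact, and match every feasible, non-decreasing controller when consumption is unknown (Theorems 1–3);
2. guarantee the fraction $1-1/M$ at all margins simultaneously, and prove that this fraction and the rate are optimal (Theorems 3 and 5); and
3. for reversible agents with one capacity and an initially idle agent, match the optimum of the true, unknown model at a further capacity cost of twice the one-step model uncertainty (Theorem 4).

To our knowledge, these are the first optimality guarantees for the problem of [1].

## II. Notation

The symbol $|\cdot|$ denotes the maximum norm and its induced matrix norm. Inequalities, minima and rounding act on vectors componentwise, and a scalar added to a vector is added to each component. The distance to the empty set is $+\infty$.

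## III. Problem Formulation

A directed graph $G$ has a depot $D$ and $n$ task nodes. As in [1], each of $M$ agents has $L$ capacity states $c$ and a motion state $\chi$, with

$$c_{t+1}=c_t+g_c(\chi_t,u_t),\qquad \chi_{t+1}=g_\chi(\chi_t,u_t),\qquad c_0=0. \tag{1}$$

The constraints are $\chi_t\in X$, $u_t\in U$ and $c_t\le C$. The nodes $j$ correspond to distinct states $\bar\chi_j\in X$. We call $z_t=(\chi_t,u_t)\in Z=X\times U\subset\mathbb R^d$ a *transition*. A *motion* is a sequence of transitions that obeys $g_\chi$ and the constraints $X$ and $U$.

A *tour* consists of a motion of at most $T$ steps from $\bar\chi_D$ to $\bar\chi_D$, together with a route. The route is either empty or a cycle of $G$ through $D$ whose node states the motion visits in order. A tour with no steps is *idle*.

A *plan* $\mathbf x$ consists of $M$ tours whose routes share no task. It is *feasible* for a consumption function $g$ if $\sum_t g(z_t)\le C$ on each tour. With $V(\mathbf x)$ the number of tasks served, the problem of [1] is

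$$V^\star=\max\{V(\mathbf x):\ \mathbf x\text{ is feasible for }g_c\}. \tag{2}$$

**Remark 1.** We let an agent decline a task on its route, in which case the task is not counted. On a complete graph this changes nothing, because the same motion can be given a shorter route. In the exact-model case our controller never declines a task.

We are given one feasible plan $\mathbf x^0$, with value $V_0$ and transition set $\mathcal D^0$, on which $g_c$ is known. Unlike [1], we need no stored trajectory for the other edges.

**Assumption 1.** The sets $X$ and $U$ are compact, and $Z$ lies in a cube of side $\Delta$. The map $g_\chi$ is known and continuously differentiable on $\mathbb R^d$. The map $g_c$ is $\Lambda$-Lipschitz and satisfies $0\le g^-\le g_c\le g^+$, where $\Lambda>0$ and the $\Lambda$-Lipschitz maps $g^\pm$ are known. Executing a transition $z$ reveals $g_c(z)$.

Assumption 1 holds throughout. Let $\mathcal G$ be the set of $\Lambda$-Lipschitz maps between $g^-$ and $g^+$ that agree with $g_c$ on $\mathcal D^0$. The exact model of [1] is the case $g^-=g^+$.

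Fix a horizon $N\ge1$ and a number $\mu>0$. A tour is *$\varepsilon$-regular* if

- the closed $\varepsilon$-ball around each input lies in $U$;
- the closed $\varepsilon$-ball around each state other than a node state lies in $X$; and
- over any $N$ consecutive steps, the Jacobian of the final state with respect to the inputs has a right inverse of norm at most $1/\mu$.

A plan has *margin $\varepsilon$ for $g$* if each of its tours is $\varepsilon$-regular and satisfies $\sum_t g(z_t)\le C-\varepsilon$. Let $V^\star_\varepsilon$ be the best value of a plan with margin $\varepsilon$ for $g_c$, or zero if there is none. If some optimizer of (2) has a positive margin, then $V_\varepsilon^\star=V^\star$ for all small $\varepsilon$. Margins restrict only the benchmarks, and our controller does not use $\mu$.

## IV. Iterative Data-Driven Hierarchical Control

### A. Hierarchical Control Architecture

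At iteration $r\ge1$ the fleet executes a plan $\mathbf x^r$ of value $V_r=V(\mathbf x^r)$. In our architecture, the low level computes short motions between stored states. The high level joins these motions into tours and decides how many tasks to serve.

We compare this architecture with arbitrary controllers. A *controller* is any deterministic causal rule that chooses inputs and tasks from the problem data and all past measurements of the fleet. It may replan at every step, with any horizon and unlimited computation.

### B. Properties

The first two properties are those of [1], now required for every possible model.

**Definition 1 (Iterative Feasibility).** For every $g_c\in\mathcal G$, each $\mathbf x^r$ is a feasible plan.

**Definition 2 (Iterative Performance Improvement).** For every $g_c\in\mathcal G$, we have $V_0\le V_1\le V_2\le\cdots$.

A controller with both properties is *admissible*. It has *margin $\varepsilon$* if, for every $g_c\in\mathcal G$, all of its plans $\mathbf x^r$, $r\ge1$, have margin $\varepsilon$ for $g_c$.

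**Definition 3 (Attainable Performance).** For the true model $g_c$, let $V^\sharp_\varepsilon$ be the largest value that any admissible controller with margin $\varepsilon$ reaches at any iteration. If there is no such controller, let $V^\sharp_\varepsilon=V_0$.

The maximizing controller may be tailored to the true model, provided that it is admissible for all models. For an exact model, $V_\varepsilon^\sharp=\max\{V_0,V^\star_\varepsilon\}$.

## V. Hierarchical Learning Controller

### A. Parameter Calculation

The controller works in phases $q=1,2,\dots$ with resolution $\delta_q=2^{-q}\Delta$. The cube containing $Z$ is divided into $2^{qd}$ closed cells of side $\delta_q$.

For a finite set $\mathcal D\subset Z$, we use McShane's envelope [11], truncated by $g^+$:

$$\bar g_{\mathcal D}(z)=\min\Big\{g^+(z),\ \min_{y\in\mathcal D}\big(g_c(y)+\Lambda|z-y|\big)\Big\}. \tag{3}$$

This map is $\Lambda$-Lipschitz, lies between $g_c$ and $g^+$, and equals $g_c$ on $\mathcal D$. In particular,

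$$\bar g_{\mathcal D}\in\mathcal G\quad\text{whenever }\mathcal D\supseteq\mathcal D^0. \tag{4}$$

At the start of an iteration in phase $q$, let $\mathcal D$ contain $\mathcal D^0$ and all transitions executed so far. Let $\hat g$ be $\bar g_{\mathcal D}$ rounded up to a multiple of $\Lambda\delta_q$. A transition is *new* if its distance from $\mathcal D$ exceeds $\delta_q$.

### B. Policy Formulation

*1) Low-level policy.* Choose nested sets $S_q\subset X$ of size $O(n+2^{qd})$ that contain all node states and have a point within $\delta_q$ of each point of $X$. For all $a,b\in S_q$, all $1\le\ell<2N$, and all cells $A_0,\dots,A_{\ell-1}$, the low level solves

$$\text{find a motion }z_0,\dots,z_{\ell-1}\text{ from }a\text{ to }b\text{ with }z_t\in A_t\text{ for all }t. \tag{5}$$

One solution of each feasible problem is added permanently to a *library*, which is a roadmap in the sense of [12]. As in [1], short-horizon problems are assumed to be solved exactly. When the high level requests a library motion, the low level applies its stored inputs.

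*2) High-level policy.* A *library tour* is a tour whose motion is a concatenation of library motions. It is *certified* if $\sum_t\hat g(z_t)\le C$. The tours of $\mathbf x^0$ also count as certified, and a plan is certified if all its tours are. Let $B_m$ be the best value of a certified plan with at most $m$ non-idle tours. Making the least productive agent idle gives

$$B_{M-1}\ge(1-1/M)\,B_M. \tag{6}$$

The high-level safe set is built by a recursion of Held–Karp type [13]. A label $(a,j,W,t,c,f)$ describes the tail of a tour. It records the initial state $a$, the next route node $j$, the task set $W$, the duration $t$, the sum $c$ of $\hat g$, and a flag $f$ indicating whether the tail contains a new transition. Starting from $(\bar\chi_D,D,\emptyset,0,0,0)$, we close the set under two operations:

- Prepend a library motion that ends at $a$, provided that the resulting label has $t\le T$ and $c\le C$.
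- If $a=\bar\chi_i$ for a task $i\notin W$ and $(i,j)$ is an edge, replace $(j,W)$ by $(i,W\cup\{i\})$.

Each label keeps a pointer to one label that produced it. Certified library tours correspond to labels with $a=\bar\chi_D$ for which $W$ is empty or $(D,j)$ is an edge. We add the tours of $\mathbf x^0$ and combine disjoint task sets in $O(M3^n)$ operations. This yields every $B_m$, and decides whether a certified plan of a given value can contain a new transition. The agents execute the selected plan by following the pointers.

### C. Hierarchical Architecture

The controller has a parameter $q_*\in\{0,1,\dots,\infty\}$, the last phase in which it explores. The number of tasks it serves in an iteration is

$$k=\begin{cases}\max\{V_0,B_{M-1}\},&q\le q_*,\\ B_M,&q>q_*.\end{cases} \tag{7}$$

Thus, while exploring, the fleet raises its performance only to levels that $M-1$ agents can sustain.

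> **Algorithm 1.** Set $q=1$. At each iteration:
>
> 1. Update the library, $\hat g$ and the safe set, and compute $k$.
> 2. If $q\le q_*$ and some certified plan of value exactly $k$ contains a new transition, execute such a plan.
> 3. Otherwise, execute any certified plan of value $k$ and increase $q$ by one.

### D. Properties

**Theorem 1 (Iterative Feasibility).** Algorithm 1 is well defined and iteratively feasible.

*Proof.* The value $k$ is attained by $\mathbf x^0$ or by a plan defining $B_{M-1}$ or $B_M$. Hence Step 3 is always possible. Certified plans are feasible because $\mathbf x^0$ is feasible and $g_c\le\hat g$. ∎

**Theorem 2 (Iterative Performance Improvement).** Algorithm 1 satisfies $V_r\le V_{r+1}$ for all $r\ge0$.

*Proof.* The data and the library only grow, and the rounding grids are nested. Hence $\hat g$ does not increase, certified tours remain certified, and each $B_m$ is non-decreasing. Since $B_M\ge\max\{V_0,B_{M-1}\}$, the value (7) is non-decreasing and at least $V_0$. ∎

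The optimality proof uses two lemmas. The first is proved in the Appendix.

**Lemma 1.** There is a constant $K\ge1$, depending only on $g_\chi,X,U,\Delta,N,\mu$, with the following property. Suppose $K\delta_q\le\varepsilon$. Then, in phase $q$, every $\varepsilon$-regular tour $(z_t)$ has a library tour $(z'_t)$ with the same route and length such that $|z_t-z_t'|\le K\delta_q$ for all $t$.

Define

$$\varepsilon_q=(K+1)\max\{1,3\Lambda T\}\,\delta_q,\qquad r_q=2^{qd}+q. \tag{8}$$

Then $r_q=O(\varepsilon_q^{-d})$, with a constant independent of $G$ and $M$.

**Lemma 2.** Consider an iteration in phase $q$ with data $\mathcal D$, and let

$$\mathcal K=\{z\in Z:\operatorname{dist}(z,\mathcal D)\le(K+1)\delta_q\}.$$

Let $\mathbf x$ be a plan with margin $\varepsilon_q$ for $\bar g_{\mathcal D'}$, where $\mathcal D'$ is a finite subset of $\mathcal K$.

(i) Some certified plan made of library tours has value $V(\mathbf x)$.

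(ii) Suppose the iteration is the last one of a phase $q\le q_*$. If $V(\mathbf x)\ge V_0$ or $B_{M-1}\ge V_0$, then all transitions of $\mathbf x$ lie in $\mathcal K$.

*Proof.* Each $y'\in\mathcal D'$ has some $y\in\mathcal D$ within distance $(K+1)\delta_q$. For this $y$ and every $z$,

$$g_c(y)+\Lambda|z-y|\le g_c(y')+\Lambda|z-y'|+2\Lambda(K+1)\delta_q.$$

Therefore $\bar g_{\mathcal D}\le\bar g_{\mathcal D'}+2\Lambda(K+1)\delta_q$.

Apply Lemma 1 to each tour of $\mathbf x$, and call the resulting plan $\mathbf x'$. Accounting for the displacement and the rounding,

$$\hat g(z_t')\le\bar g_{\mathcal D}(z_t)+\Lambda(K+1)\delta_q\le\bar g_{\mathcal D'}(z_t)+3\Lambda(K+1)\delta_q.$$

Summing over at most $T$ steps gives $\sum_t\hat g(z'_t)\le C$. This proves (i).

For (ii), suppose a tour of $\mathbf x'$ contains a new transition. There are two cases.

- If $B_{M-1}\ge V_0$, then $k=B_{M-1}$. Take a plan attaining $B_{M-1}$, and give its idle agent the motion of that tour with an empty route.
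- Otherwise $k=V_0\le V(\mathbf x')$. Decline $V(\mathbf x')-k$ tasks of $\mathbf x'$.

Either construction gives a plan that qualifies for Step 2, so the phase would not end. Hence every $z'_t$ is within $\delta_q$ of $\mathcal D$, and every $z_t$ lies in $\mathcal K$. ∎

**Theorem 3 (Iterative Optimality).** Under Assumption 1, and with the convention of Remark 1, Algorithm 1 has the following properties.

(a) For every finite $q$ with $1\le q\le q_*$,

$$V_r\ge(1-1/M)\,V^\sharp_{\varepsilon_q}\qquad\text{for all }r\ge r_q.$$

In particular, the choice $q_*=\infty$ gives this bound for all $q$ simultaneously.

(b) If $1\le q_*<\infty$, then

$$V_r\ge V^\sharp_{\varepsilon_{q_*}}\qquad\text{for all }r>r_{q_*}.$$

(c) If the model is exact and $q_*=0$, then $V_r\ge V^\star_{\varepsilon_r}$ for all $r\ge1$. If, in addition, some optimizer of (2) has a positive margin, then $V_r=V^\star$ after finitely many iterations.

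*Proof.* Select one new transition from each execution of Step 2 in phases $1,\dots,q$. Any two selected transitions are more than $\delta_q$ apart, so no cell of side $\delta_q$ contains two of them. Step 2 is therefore executed at most $2^{qd}$ times in these phases. Step 3 is executed once per phase, so phase $q$ ends by iteration $r_q$.

Consider the last iteration of a phase $q\le q_*$, with $\mathcal K$ as in Lemma 2. We show that at this iteration

$$B_M\ge V^\sharp_{\varepsilon_q}. \tag{9}$$

Let $\pi$ be any admissible controller with margin $\varepsilon_q$, run on the true model. We claim that every transition that $\pi$ ever executes lies in $\mathcal K$.

The proof is by induction over the time steps of its successive iterations. Fix a step of its iteration $s$. Let $\mathcal D'$ contain $\mathcal D^0$ and all transitions that $\pi$ executed before this step. Since $\mathcal D^0\subseteq\mathcal D$, the induction hypothesis gives $\mathcal D'\subset\mathcal K$.

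Now run $\pi$ from the beginning on the model $g'=\bar g_{\mathcal D'}$, which belongs to $\mathcal G$ by (4). This model agrees with $g_c$ on $\mathcal D'$. Hence $\pi$ receives the same measurements before the fixed step, and chooses the same transitions at that step.

Let $\mathbf x$ be the complete plan that $\pi$ executes in iteration $s$ under $g'$. Because $\pi$ is admissible with margin $\varepsilon_q$, this plan has margin $\varepsilon_q$ for $g'$ and satisfies $V(\mathbf x)\ge V_0$. By Lemma 2(ii), its transitions lie in $\mathcal K$. They include those chosen at the fixed step, which proves the claim.

Next, take any plan that $\pi$ executes on the true model, and let $\mathcal D'\subset\mathcal K$ be its transition set. Since $\bar g_{\mathcal D'}=g_c$ on $\mathcal D'$, the plan has margin $\varepsilon_q$ for $\bar g_{\mathcal D'}$. Lemma 2(i) shows that its value is at most $B_M$. Together with $B_M\ge V_0$, this proves (9).

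Statement (a) follows from (6), (7), (9) and Theorem 2. After phase $q_*$ the fleet serves $B_M$ tasks, which gives (b).

In (c), iteration $r$ is the only iteration of phase $r$, and $\bar g_\emptyset=g^+=g_c$. Lemma 2(i) with $\mathcal D'=\emptyset$ gives $V_r=B_M\ge V^\star_{\varepsilon_r}$. ∎

**Remark 2 (Computation).** Count one problem (5) or one arithmetic operation as a unit of work, and let

$$\sigma_q=nMT\,2^q\big(1+|C|/(\Lambda\Delta)\big).$$

Fix $N,d,L$. Through phase $q$, the numbers of problems (5), data points and iterations are polynomial in $\sigma_q$, with degree growing in $Nd$. Because of the rounding, there are at most $2^n\operatorname{poly}(\sigma_q)$ labels. The total work is thus $3^n\operatorname{poly}(\sigma_q)$.

To keep the work per iteration bounded, the fleet can repeat its last plan until Step 1 is finished. Repetition changes neither $\mathcal D$ nor the task count. Theorems 1–3 then remain valid, with $r$ in Theorem 3 counting completed updates.

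### E. Reversible Agents

In general $V^\sharp_\varepsilon$ can be smaller than $V^\star_\varepsilon$, since a good plan may be impossible to discover safely. We bound this gap for agents that can retrace their steps, adapting the out-and-back trips of piecemeal exploration [14].

Call the agents *reversible* if $U=-U$ and, for each step $z=(\chi,u)$ of a motion, the transition $\check z=(g_\chi(z),-u)$ returns to $\chi$ and has $g_c(\check z)=g_c(z)$. For $L=1$, put $\gamma=\max_Z(g^+-g^-)$. Let $V^\dagger_\varepsilon$ denote $V^\star_\varepsilon$ for the true model with capacity $C-2\gamma$.

**Theorem 4.** Suppose that the agents are reversible, $L=1$, $g_c\ge C/T>0$, and $\mathbf x^0$ has an idle tour. Suppose also that every $N$-step motion satisfies the Jacobian condition of Sec. III.

(a) Theorem 3(a) and (b) hold with $V^\dagger$ in place of $V^\sharp$.

(b) If $G$ is complete, a variant of Algorithm 1 is feasible and non-decreasing on all such models and satisfies

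$$V_r\ge0.39\,(1-1/M)\,V^\dagger_{\varepsilon_q}\qquad\text{for all }q\ge1,\ r\ge r_q.$$

For fixed $N$ and $d$, its work through phase $q$ is polynomial in $\sigma_q$, and hence in $n$.

*Proof.* (a) Consider the last iteration of a phase $q\le q_*$. The idle tour gives $B_{M-1}\ge V_0$, so Lemma 2(ii) applies to plans of any value.

Let $z_0,\dots,z_{\tau-1}$ be a non-idle tour of a plan attaining $V^\dagger_{\varepsilon_q}$. Its consumption is $w\le C-\varepsilon_q-2\gamma$. Choose $p$ such that the steps before $p$ and the steps after $p$ each consume at most $w/2$.

We show by induction that $z_s,\check z_s\in\mathcal K$ for $s<p$. Let $\mathcal D'=\{z_t,\check z_t:t<s\}$, and consider the motion

$$z_0,\dots,z_s,\check z_s,\dots,\check z_0.$$

Its consumption under $\bar g_{\mathcal D'}$ is at most $w+2\gamma\le C-\varepsilon_q$. It has at most $T$ steps because $g_c\ge C/T$. With an empty route, it is an $\varepsilon_q$-regular tour. Lemma 2(ii), with the other agents idle, completes the induction step.

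The same argument for the reversed tour covers $s>p$. Let $\mathcal D'$ now collect these transitions over all tours of the plan. Each tour consumes at most its true consumption plus $\gamma$ under $\bar g_{\mathcal D'}$. Lemma 2(i) gives a certified plan of library tours with value $V^\dagger_{\varepsilon_q}$. This replaces (9).

(b) We use the orienteering algorithm of [15]. Given an undirected graph with nonnegative lengths, a root, a budget and marked vertices, it finds in polynomial time a closed walk through the root, within the budget, that visits at least $1/2.02$ of the maximum possible number of marked vertices. This form follows from its $(2+\eta)$-approximation by passing to the shortest-path metric and replicating the marked vertices.

Regard each library motion as an undirected edge of length $\sum_t\hat g(z_t)$. By reversibility and $g_c\ge C/T$, every closed walk through $\bar\chi_D$ of length at most $C$ gives a feasible tour. Since $G$ is complete, the tour can serve any subset of the tasks it passes.

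Following the greedy method of [16], call the algorithm $M-1$ times, each time marking the unserved tasks. For $M\ge2$, each call closes at least a fraction $1/(2.02(M-1))$ of the remaining gap to the best $M-1$ walks. The result is at least $1-e^{-1/2.02}>0.39$ times their value. For $M=1$ the claimed bound is zero.

In the variant, $M-1$ agents execute the best plan found so far, starting with $\mathbf x^0$. The last agent executes a certified library tour with an empty route and a new transition. If none exists, it idles and the phase ends. This controller is feasible and non-decreasing. It needs only labels with $W=\emptyset$, so its work is polynomial.

The count $r_q$ is unchanged. At the end of a phase no certified library tour contains a new transition, so the conclusions of Lemma 2 hold. The proof of (a) then supplies $M-1$ certified library tours serving at least $(1-1/M)V^\dagger_{\varepsilon_q}$ tasks. The greedy bound finishes the proof. ∎

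## VI. Example

We construct a family of problems which shows that neither the fraction nor the exponent in Theorem 3 can be improved.

### A. Agent

Fix integers $M\ge1$, $d\ge2$ and $J\ge2$, and set

$$L=\Lambda=N=\mu=1,\qquad C=2J+3,\qquad T=J^J+3,\qquad t_j=J+1-j.$$

For each $j=1,\dots,J$, the graph $G$ contains $M$ directed cycles of *stage* $j$, each with $J^j$ tasks. The cycles meet only at $D$. The initial plan is idle.

Form an auxiliary graph by adding two non-task vertices $a,b$ and the arcs $D\to a\to b\to D$, and by making the first arc of each task cycle start at $b$. We call the cycle $D\to a\to b\to D$ stage $0$. The arc that closes a stage-$j$ cycle has weight $C-t_j$. The arc $(a,b)$ is *special*. All other arcs have weight zero.

Let $R=3J(J+1)$ and $h=3(R+C)$. Number the vertices $0,\dots,v$, and place vertex $i$ at the scalar state $hi$. The agent is

$$\chi_{t+1}=u_{t,1},\qquad X=[-h,h(v+1)],\qquad U=X\times[-h,h]^{d-2}.$$

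Give the arc $e=(i,i')$ the center $z_e=(hi,hi',0,\dots,0)$, and let $Q=[-R,R]^d$. For a nonnegative 1-Lipschitz function $\varphi$ on $Q$, define

$$g_\varphi(z)=\min_e\ \min_{y\in Q}\ \big(w_e(y)+|z-z_e-y|\big), \tag{10}$$

where $w_{(a,b)}=\varphi$ and $w_e$ is the constant arc weight otherwise. Take $g^-=0$ and $g^+=g_{\varphi^+}$, with $\varphi^+(y)=J-\tfrac12+|y|$. Then $g_\varphi\in\mathcal G$ whenever $\varphi\le\varphi^+$.

A transition that consumes at most $C$ under $g_\varphi$ lies within $R+C$ of exactly one center. All other arcs contribute more than $C$ to (10) at that transition. A feasible tour therefore follows a closed walk in the auxiliary graph. Each closing arc costs more than $C/2$, so we obtain the following.

> **(P)** Under $g_\varphi$, every feasible non-idle tour follows exactly one cycle and makes exactly one special transition. If the cycle has stage $j$, that transition consumes at most $t_j$.

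We call $y$ the *offset* of the special transition $z_{(a,b)}+y$, and $|y|$ its *radius*. In a feasible tour, a special transition with offset $y\in Q$ consumes $\varphi(y)$.

### B. Controller Formulation

We first construct the controllers that bound the benchmark from below.

**Lemma 3.** Let $g_c=g_\varphi\in\mathcal G$, $1\le j\le J$ and $0<\varepsilon\le\frac12$. Suppose that $\varphi(y^*)\le t_j-\varepsilon$ for some $y^*\in Q$, and that $\varphi\le t_0-2\varepsilon$ on the segment from $0$ to $y^*$. Then $V^\sharp_\varepsilon\ge MJ^j$.

*Proof.* Any cycle can be followed with any offset in $Q$ while keeping each transition in its cube $z_e+Q$. These tours are $\varepsilon$-regular, and $g^+$ is at most the arc weight on their non-special steps.

Choose points $y_0=0,\dots,y_m=y^*$ on the segment, with consecutive distances at most $\varepsilon$. In iteration $i+1$, one agent follows stage $0$ with offset $y_i$ while the others idle. Afterwards, the fleet follows the $M$ stage-$j$ cycles with offset $y^*$ forever. If a scheduled plan does not have margin $\varepsilon$ for the current envelope (3), the fleet instead idles forever.

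Since envelopes only decrease, this controller is admissible and has margin $\varepsilon$. On the true model it never aborts. Indeed, the envelope at $y_0$ is at most $J-\frac12\le t_0-\varepsilon$. At $y_i$, $i\ge1$, it is at most $\varphi(y_{i-1})+\varepsilon\le t_0-\varepsilon$. After $y^*$ has been measured, it is at most $t_j-\varepsilon$ there. ∎

### C. Results

A *randomized admissible controller* draws a random seed and then runs an admissible controller that depends measurably on the seed.

**Theorem 5 (Sharpness).** In the problem above, every randomized admissible controller satisfies the following.

(a) There are $g_c\in\mathcal G$ and $\varepsilon>0$ such that $V^\sharp_\varepsilon>0$ and

$$\mathbb E\big[\sup_rV_r\big]\le\Big(1-\frac1M+\frac3J\Big)V^\sharp_\varepsilon.$$

(b) For every $\varepsilon\in(0,\frac12]$ and $r\ge1$, there is $g_c\in\mathcal G$ such that $V^\sharp_\varepsilon>0$ and

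$$\mathbb E[V_r]\le\Big(\frac1J+Mr\varepsilon^d\Big)V^\sharp_\varepsilon.$$

Since $J$ is arbitrary, (a) rules out every fraction above $1-1/M$ for a guarantee covering all margins. By (b), any fixed positive fraction requires $\Omega(\varepsilon^{-d})$ iterations, even when $\varepsilon$ is known. The geometric rewards in (a) follow a standard device from online search [17]. Part (b) uses the classical hidden-minimum argument [18].

*Proof.* (a) We construct 1-Lipschitz profiles $\psi_1,\dots,\psi_J$ on $[0,\infty)$, and use the models $\varphi(y)=\psi_j(|y|)$. Each profile has numbers $s_j<b_j$ such that

- $\psi_j(0)=J-\frac12$ and $\min\psi_j=\psi_j(s_j)=t_j-\frac12$;
- $\psi_j$ has slope $\frac12$ beyond $s_j$; and
- $\psi_j<t_0$ on $[0,b_j)$ and $\psi_j(b_j)=t_0$.

Start with $\psi_1(s)=J-\frac12+\frac s2$, so that $s_1=0$ and $b_1=3$. Given a point $\beta_j\in(s_j,b_j)$, chosen below, let $\psi_{j+1}$ agree with $\psi_j$ up to $\beta_j$. It then descends with slope $-1$ to the value $t_{j+1}-\frac12$, and rises with slope $\frac12$ from there. Since $b_{j+1}\le b_j+3(J+1)$, every $b_j$ is less than $R$.

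Lemma 3, with $|y^*|=s_j$, gives $V^\sharp_\varepsilon\ge MJ^j$ under $\psi_j$ for small $\varepsilon$. By (P), no agent serves more than $J^j$ tasks under $\psi_j$.

*Every radius used under $\psi_j$ is less than $b_j$.* A special transition of larger radius consumes more than $t_0$. This also holds for offsets outside $Q$, where the special term of (10) is at least $\psi_j(R)$. Thus (P) excludes all radii above $b_j$.

Suppose that radius $b_j$ is used, and consider the first such time. The finitely many earlier radii are at most some $\beta\in[s_j,b_j)$. Change the slope of $\psi_j$ beyond $\beta$ to $1$. The resulting model belongs to $\mathcal G$ and gives the same earlier measurements. The controller therefore makes the same transition, which now consumes more than $t_0$. This contradicts admissibility and (P).

*High performance stops exploration.* Let $E_j$ be the event that, under $\psi_j$,

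$$\sup_rV_r>(M-1)J^j+MJ^{j-1}. \tag{11}$$

On $E_j$, Definition 2 forces all $M$ agents to serve tasks from some iteration onward. From then on, their special transitions consume at most $t_1=t_0-1$, and so have radius at most $b_j-2$. Only finitely many transitions precede that iteration. Hence, on $E_j$, the supremum of all radii in the run is less than $b_j$.

We can therefore choose $\beta_j\in(s_j,b_j)$ so that the event

$$F_j=E_j\cap\{\text{all radii used under }\psi_j\text{ are at most }\beta_j\}$$

satisfies $\Pr(F_j)\ge\Pr(E_j)-1/J$.

*The events $F_1,\dots,F_J$ are disjoint.* The profiles $\psi_J$ and $\psi_j$ agree on $[0,\beta_j]$, so on $F_j$ they produce the same run. On $F_j$, the value $\sup_rV_r$ under $\psi_J$ therefore lies in $(MJ^{j-1},MJ^j]$. These intervals are disjoint.

It follows that $\Pr(E_j)\le2/J$ for some $j$. Under this $\psi_j$,

$$\mathbb E\big[\sup_rV_r\big]\le(M-1)J^j+MJ^{j-1}+\frac2JMJ^j=\Big(1-\frac1M+\frac3J\Big)MJ^j,$$

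which proves (a).

(b) Run the controller with $\varphi\equiv1+\varepsilon$. Since $t_J=1$, property (P) gives $V_r\le MJ^{J-1}$.

The cube $Q$ contains at least $\varepsilon^{-d}$ disjoint open balls of radius $2\varepsilon$. The first $r$ iterations use at most $Mr$ offsets. Hence some ball, with center $y^*$, contains a used offset with probability at most $Mr\varepsilon^d$. Put

$$\varphi'(y)=\min\{1+\varepsilon,\ 1-\varepsilon+|y-y^*|\},\qquad z^*=z_{(a,b)}+y^*.$$

Then $g_{\varphi'}(z)=\min\{g_\varphi(z),\,1-\varepsilon+|z-z^*|\}$.

If $|z-z^*|\ge2\varepsilon$, the distance from $z$ to the special cube is at most $|z-z^*|-2\varepsilon$. Hence $g_{\varphi'}(z)=g_\varphi(z)$ for such $z$. The two runs thus coincide through iteration $r$ unless the ball is entered. Under $\varphi'$ we obtain

$$\mathbb E[V_r]\le MJ^{J-1}+Mr\varepsilon^d\cdot MJ^J,$$

while Lemma 3 gives $V^\sharp_\varepsilon\ge MJ^J$. ∎

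**Remark 3.** The example also separates Theorem 3(c) from the guarantee of [1]. Let $\varphi(y)=\max\{0,J-\frac12-|y|\}$ be known exactly. Initialize the controller of [1] with the stage-1 cycles and with edge trajectories through the centers $z_e$.

Its estimated consumption for every higher-stage cycle exceeds $C$, so it never assigns such a cycle. Its edge estimates change only on traversal, so this remains true at every iteration and for all horizons. It serves at most $MJ$ tasks forever. Algorithm 1 with $q_*=0$ reaches the optimum $MJ^J$.

## VII. Conclusion

We added an optimality guarantee to iterative feasibility and iterative performance improvement, and allowed capacity consumption to be unknown. For a prescribed margin, the controller matches every admissible controller with that margin. If one controller must serve all margins, the best guaranteed fraction is exactly $1-1/M$. The exponent in the number of learning iterations is optimal in both cases.

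The analysis requires a known motion model, noise-free consumption, and agents coupled only through their tasks. Removing these restrictions, and reducing the size of the motion library for structured systems, remain open.

## Appendix

### Proof of Lemma 1

An idle tour needs no argument. For any other tour, regularity implies $\varepsilon\le\Delta$. Write $\delta=\delta_q$.

Cut the motion at every visit to a node state. A resulting leg with fewer than $N$ steps already solves an instance of (5). Divide each longer leg into pieces of lengths $\ell\in[N,2N)$. Replace each cut state by a point of $S_q$ within distance $\delta$, leaving node states unchanged.

Consider one piece from $\chi_0$ to $\chi_\ell$, with replacement endpoints $a$ and $b$. Let $P$ be a right inverse, of norm at most $1/\mu$, of the Jacobian for its last $N$ inputs. Let $F(\chi,\xi)$ be the final state reached from $\chi$ when $P\xi$ is added to those inputs. Then

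$$F(\chi_0,0)=\chi_\ell,\qquad\partial_\xi F(\chi_0,0)=I.$$

The derivatives of $g_\chi$ are uniformly continuous on compact sets. Hence there are $\rho>0$ and $A\ge1$, the same for all such pieces, for which

$$|\partial_\xi F-I|\le\tfrac12,\qquad|\partial_\chi F|\le A\qquad\text{whenever }|\chi-\chi_0|\le\rho,\ |\xi|\le\rho.$$

Take $K\ge2(A+1)\Delta/\rho$. Then $K\delta\le\varepsilon\le\Delta$ gives $2(A+1)\delta\le\rho$.

Since $|b-F(a,0)|\le(A+1)\delta$, the map $\xi\mapsto\xi+b-F(a,\xi)$ is a contraction of the ball $|\xi|\le2(A+1)\delta$ into itself. Its fixed point steers $a$ exactly to $b$. The resulting transitions are within $K_0\delta$ of the original ones, for a uniform constant $K_0$.

Require also $K\ge K_0+1$. The intermediate states of the original piece are not node states, so $\varepsilon$-regularity keeps all perturbed states and inputs in $X$ and $U$. The perturbed piece therefore solves an instance of (5).

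Finally, replace each short leg and each perturbed piece by the stored solution of its instance of (5). This preserves lengths and endpoints, and moves each transition by at most $\delta$. The concatenation makes all the original node visits at the original times, and stays within $K\delta$ of the original tour. ∎
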